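# Robust Optimization with Designed Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** In robust optimization with decision-dependent information discovery, the decision-maker chooses which uncertain parameters to observe. These problems are commonly approximated by $K$-adaptability, which prepares $K$ candidate decisions per stage. Often, however, one can also choose *what* is measured: a pooled sample, an index, or the answer to a tailored question. We ask for the best worst-case cost when each stage delivers only $q$ real numbers, which may be arbitrary continuous functions of the parameters discovered so far. For linear objective uncertainty, we prove that the answer is exactly the value of the multi-stage $K$-adaptability problem with $K=q+1$, on every instance. Nonlinear measurements are no better than linear ones, and linear ones are no better than yes/no tests of linear inequalities. Optimal tests can be read off from the dual variables of an existing mixed-binary reformulation. In two-stage problems, $Q$ simultaneous measurements are worth exactly $Q+1$ candidate policies, and $Q$ sequential measurements exactly $2^Q$. For worst-case regret, no such description exists. The optimal regret is computable for one measurement, but for two measurements no algorithm can tell whether it equals $1$ or is at most $0.9$.

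## 1. Introduction

### 1.1. Background & Motivation

Multi-stage robust optimization lets decisions adapt to information as it arrives. In problems with *decision-dependent information discovery* (DDID), the decisions also determine what information arrives. Vayanos, Georghiou, and Yu (2020), henceforth VGY, model this with binary variables that select the coordinates of an uncertain vector $\xi$ to be observed. They approximate the resulting problem by its $K$-adaptability counterpart.

Their model has two quantities that look unrelated. The number of observations describes the information available, while $K$ is a tuning parameter of the solution method. We show that the two are interchangeable once the decision-maker may design the measurements. The question we answer is the following.

> *If only $q$ numbers can be obtained at each stage, but each may be any continuous function of the discovered parameters, which functions should be used, and what worst-case cost do they achieve?*

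Some regularity is needed, because a discontinuous function can encode a whole vector in one number. Continuity is the customary requirement (Mount and Reiter 1974, DeVore et al. 1989).

#### 1.1.1. Motivating Applications

*Pooled Inspection.* A laboratory can test a blend of samples in place of a single sample. The blend proportions are then decisions, and the response of the assay need not be linear.

*Preference Elicitation.* A recommender system can ask a user to rate a mixture of items, to rate the best item on a list, or to compare two lotteries. It must decide which kind of question to ask.

*Limited Communication.* A survey team may collect much more data than it can transmit. Headquarters chooses both the sites to visit and the summary statistics to be sent back.

### 1.2. Literature Review

*Decision-Dependent Information Discovery.* Following VGY, exact algorithms were given by Paradiso et al. (2022) and Omer et al. (2024), a distributionally robust model by Jin et al. (2024), and complexity results by Chen et al. (2026). In these works an observation is a coordinate of $\xi$. We use VGY's lifted uncertainty set and its dual. To our knowledge, optimization over the measurement functions has not been studied in this model.

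*$K$-Adaptability.* The approximation is due to Bertsimas and Caramanis (2010). Under objective uncertainty, one more policy than the dimension suffices in two-stage problems (Hanasusanto et al. 2015, Buchheim and Kurtz 2017). Kurtz (2024) extends this bound to two-stage DDID. These results say when $K$ is large enough to lose nothing. Ours identifies a measurement problem that $K$-adaptability solves exactly for every $K$.

*Continuous Measurements.* Krieg et al. (2024) recover a vector in $\mathbb R^m$ to any precision from $\lceil\log_2m\rceil+1$ adaptive continuous measurements, whereas $m$ linear ones are needed. Ullrich (2026) proves a logarithmic lower bound by a Borsuk–Ulam argument. For recovery, nonlinearity thus gives an exponential gain. We show that for robust linear objectives it gives none.

*Topological Helly Theorems.* Karasev (2012) and Holmsen and Hubard (2026) extend centerpoint and Helly-type theorems to fibers of continuous maps. For a single round of measurements, our lower bound is a statement of this kind: if every $q+1$ of some convex sets intersect, then any continuous map to $\mathbb R^q$ has a fiber meeting them all. We do not claim that case as new. The multi-stage case must also handle irrevocable decisions between measurements, and a set of accessible parameters that depends on those decisions. For it we adapt the fiber-by-fiber refinement of covers in Balitskiy and Berdnikov (2020) and the fixed-point argument of Browder (1968).

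*Undecidability in Topology.* The word problem for groups makes many extension problems undecidable; see Čadek et al. (2014) for this and for stronger results. Tancer and Tonkonog (2013) prove undecidability for intersection patterns of good covers in dimension at least five, and Kontchakov et al. (2013) for constraints on connected planar regions. Our negative result is in this tradition and uses only the word problem.

### 1.3. Proposed Approach and Contributions

*(a)* We formulate multi-stage DDID with designed measurements. The decision-maker chooses, adaptively, which parameters to access, which continuous functions of them to measure, and how to act.

*(b)* Under linear objective uncertainty, we prove that this infinite-dimensional problem has the same value as a $K$-adaptability problem, and that linear yes/no tests achieve this value (Theorem 1). We give the tests explicitly.

*(c)* We obtain the exact trade-off between rounds and measurements on every two-stage instance (Corollary 1). As a by-product, the bound of Kurtz (2024) sharpens and extends to many stages (Corollary 2).

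*(d)* For worst-case regret, we determine how many simultaneous measurements can be optimized by an algorithm: one can, and two cannot (Theorem 2). The negative result carries over to constraint uncertainty.

### 1.4. Organization of the Paper and Notation

Section 2 recalls DDID and its $K$-adaptability counterpart. Section 3 introduces designed measurements and states the main theorem. Section 4 develops its two directions and its consequences. Section 5 treats piecewise linear convex objectives. Proofs are in the Electronic Companion that follows the references.

*Notation.* We write $\circ$ for the componentwise product and $\mathbf e$ for the vector of ones. The uncertainty set $\Xi=\{\xi\in\mathbb R^{N_\xi}:A\xi\le b\}$ is a nonempty polytope. For binary $w$, let
$$\Xi(w,\bar\xi)=\{\xi\in\Xi: w\circ\xi=w\circ\bar\xi\}.$$
A *fiber* of a map is the preimage of a point. In a rooted tree, $\mathrm{ch}(v)$ is the set of children of $v$.

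## 2. Multi-Stage RO with Decision-Dependent Information Discovery

There are $T\ge2$ stages, and nothing is observed before the first. The decision at stage $t$ is $a^t=(w^t,y^t)$. The *information base* $w^t\in\{0,1\}^{N_\xi}$ marks the parameters discovered so far, and $y^t$ collects the other decisions. A *plan* is a sequence $a=(a^1,\dots,a^T)$ from a given nonempty feasible set. Its cost in scenario $\xi$ is
$$\xi^\top c(a),\qquad c(a)=\sum_{t=1}^T\big(D^tw^t+Q^ty^t\big).$$
The feasible set does not depend on $\xi$ and may be infinite. As in VGY, every plan satisfies
$$w^1\le w^2\le\dots\le w^T.\tag{1}$$
A *history* is an initial segment of a plan.

*Decision Rule Formulation.* In the DDID problem, $a^{t+1}$ may be any function of $w^1\circ\xi,\dots,w^t\circ\xi$, and the worst-case cost is minimized.

*$K$-Adaptability Counterpart.* A *plan tree* is a finite rooted tree whose nodes are labeled by decisions, so that every root-to-leaf path spells a plan. Write $w_v$ for the information base at node $v$ and $c_\ell$ for the cost vector of the plan ending at leaf $\ell$. Define
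$$J_\ell(\xi)=c_\ell^\top\xi,\qquad J_v(\xi)=\min_{u\in\mathrm{ch}(v)}\ \max_{\xi'\in\Xi(w_v,\xi)}J_u(\xi'),\qquad \mathrm{val}(\mathcal T)=\max_{\xi\in\Xi}J_{\mathrm{root}}(\xi).$$
VGY's problem $(\mathcal{MPO}_K)$ minimizes $\mathrm{val}(\mathcal T)$ over plan trees with at most $K$ children per node. For $T=2$ it is their problem $(\mathcal{PO}_K)$. When the decisions are binary and linearly constrained, they reformulate both as mixed-binary linear programs.

Their reformulation gives each node its own scenario:
$$\Xi^{\mathcal T}=\big\{(\xi^v)_{v\in\mathcal T}:\ \xi^v\in\Xi,\ \ w_v\circ\xi^u=w_v\circ\xi^v\ \ \forall v,\ \forall u\in\mathrm{ch}(v)\big\}.$$

**Lemma 1 (VGY).** *For every plan tree,*
$$\mathrm{val}(\mathcal T)=\max_{(\xi^v)\in\Xi^{\mathcal T}}\ \min_{\ell\text{ leaf}}\ c_\ell^\top\xi^\ell.\tag{2}$$

## 3. Multi-Stage RO with Designed Measurements

### 3.1. Problem Description

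For each history $h$ of length $1\le t<T$, we are given an integer $q(h)\ge0$, the number of measurements available after $h$. Since $q$ may depend on past decisions, measurement capacity can itself be purchased.

A *strategy* proceeds as follows. At stage $t<T$ it selects $a^t$ and a map $f^t:\mathbb R^{N_\xi}\to\mathbb R^{q(a^1,\dots,a^t)}$. It then receives only the *reading*
$$z^t=f^t(w^t\circ\xi).$$
At stage $T$ it selects $a^T$. Every selection is an arbitrary, possibly discontinuous, function of the earlier readings. The decisions must form a plan in every scenario.

We consider the infimum of the worst-case cost over three classes of strategies:

- $V_{\mathrm{cont}}(q)$, when every $f^t$ is continuous;
- $V_{\mathrm{lin}}(q)$, when every $f^t$ is linear;
- $V_{\mathrm{test}}(q)$, when every component of $f^t$ is a *linear test*, that is, the indicator of a closed halfspace.

The outcome of a linear test can be computed from one linear measurement. Hence
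$$V_{\mathrm{cont}}(q)\le V_{\mathrm{lin}}(q)\le V_{\mathrm{test}}(q).\tag{3}$$

**Example 1.** One unit of contaminant is spread over $n$ batches, so $\Xi$ is the unit simplex. We must choose a batch $j$ and pay $\xi_j$. Inspecting $Q<n$ individual batches, even sequentially, cannot guarantee less than $1/(Q+1)$. Indeed, nature can answer $1/(Q+1)$ each time and place the remainder in any uninspected batch. If $2^Q\le n$, then $Q$ pooled tests guarantee $2^{-Q}$: start with $2^Q$ batches and repeatedly keep the cleaner half. It is less clear whether nonlinear measurements could do better, or whether the halving tests could be replaced by $Q$ simultaneous measurements. The next theorem shows that neither is possible for $Q\ge2$. ∎

### 3.2. Equivalence with $K$-Adaptability

For a non-leaf node $v$ of a plan tree, let $q_v$ be the value of $q$ at the history ending in $v$. A *$q$-tree* is a plan tree in which each such $v$ has at most $q_v+1$ children. Let $V_{\mathrm{tree}}(q)$ be the infimum of $\mathrm{val}(\mathcal T)$ over all $q$-trees.

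**Theorem 1.** *For every instance and every $q$,*
$$V_{\mathrm{cont}}(q)=V_{\mathrm{lin}}(q)=V_{\mathrm{test}}(q)=V_{\mathrm{tree}}(q).$$
*In particular, with $K-1$ continuous measurements per stage, the optimal worst-case cost equals the optimal value of $(\mathcal{MPO}_K)$.*

The two sides restrict different resources. In $(\mathcal{MPO}_K)$, the decision-maker sees every discovered parameter but has few decisions to choose from. In the measurement problem, every decision is available but few numbers are seen. The theorem says that these restrictions cost exactly the same.

## 4. $K$-Adaptability for Problems with Designed Measurements

Theorem 1 follows from (3) and Propositions 1 and 2 below.

### 4.1. From Candidate Policies to Linear Tests

Fix a plan tree. In epigraph form, (2) is a feasible and bounded linear program. Its dual, which appears in VGY's reformulation, is
$$
\begin{aligned}
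\min\quad&\textstyle\sum_v b^\top\beta^v\\
\text{s.t.}\quad&\alpha\ge0,\quad \textstyle\sum_\ell\alpha_\ell=1,\quad \beta^v\ge0&&\text{for all }v,\\
&A^\top\beta^v+g^v=\textstyle\sum_{u\in\mathrm{ch}(v)}g^u&&\text{for non-leaves }v,\\
&A^\top\beta^\ell+g^\ell=\alpha_\ell c_\ell&&\text{for leaves }\ell.
\end{aligned}\tag{4}
$$
Here $g^{\mathrm{root}}=0$, and $g^u=w_v\circ\gamma^u$ for $u\in\mathrm{ch}(v)$, with $\gamma^u$ free. The vectors $g^u$ are the multipliers of the constraints that keep nature consistent with what has been discovered. They turn out to be the directions to measure.

Take a feasible solution of (4) with objective value $\tau$. Let $\alpha_v$ be the sum of $\alpha_\ell$ over the leaves of the subtree rooted at $v$. Let $B_v$ be the sum of $b^\top\beta^u$ over all nodes of that subtree, including $v$. Define the affine function
$$s_v(\xi)=(g^v)^\top\xi+B_v-\alpha_v\tau.$$

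**Proposition 1.** *Consider the following strategy, which starts at the root. At a non-leaf $v$, list the children $u$ with $\alpha_u>0$ and test "$s_u(\xi)\le0$" for all but the last. Move to the first child that passes, or to the last if none does. This strategy costs at most $\tau$ in every scenario. Consequently, $V_{\mathrm{test}}(q)\le V_{\mathrm{tree}}(q)$.*

A solver that returns a feasible solution of VGY's reformulation has therefore also designed measurements achieving its objective value.

### 4.2. From Continuous Measurements to Candidate Policies

A strategy may use infinitely many measurement maps and plans. We first replace it by a finite tree in which only a few children of each node apply to any one scenario.

**Lemma 2.** *Suppose a strategy with continuous measurements costs less than $\tau$ in every scenario. Then there are a plan tree $\mathcal G$ and closed sets $F_u\subseteq\Xi$, one for each non-root node, such that:*

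*(i) for each non-leaf $v$, every $\xi\in\Xi$ lies in at least one and at most $q_v+1$ of the sets $F_u$, $u\in\mathrm{ch}(v)$;*

*(ii) for $u\in\mathrm{ch}(v)$ and $\xi\in\Xi$, whether $\xi\in F_u$ depends only on $w_v\circ\xi$;*

*(iii) if $\xi\in F_u$ for every non-root node $u$ on the path to a leaf $\ell$, then $c_\ell^\top\xi<\tau$.*

The tree $\mathcal G$ may branch widely, and the applicable children vary with the scenario. A fixed-point argument on the lifted set $\Xi^{\mathcal G}$ shows that one narrow subtree serves all scenarios at once.

**Proposition 2.** *The tree $\mathcal G$ of Lemma 2 contains a $q$-tree $\mathcal T$ with $\mathrm{val}(\mathcal T)<\tau$. Consequently, $V_{\mathrm{tree}}(q)\le V_{\mathrm{cont}}(q)$.*

### 4.3. Consequences

Consider a two-stage problem. After the first-stage decisions, including $w$, we take $r$ rounds of measurements of $w\circ\xi$. Round $t$ consists of $q_t$ measurements, designed in view of the earlier readings. The recourse decision is then chosen.

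**Corollary 1.** *With continuous measurements, linear measurements, or linear tests, the optimal worst-case cost equals the value of $(\mathcal{PO}_K)$ for*
$$K=\prod_{t=1}^r(q_t+1).$$
*Suppose $\kappa$ is the least $K$ for which $(\mathcal{PO}_K)$ has value below $\tau$. Then the number of measurements needed for a worst-case cost below $\tau$ is exactly $\kappa-1$ if they are simultaneous, and exactly $\lceil\log_2\kappa\rceil$ if they are sequential.*

**Corollary 2.** *If at most $d$ new parameters can be discovered at each stage, then $(\mathcal{MPO}_K)$ with $K=d+1$ has the same value as the DDID problem. In the two-stage case, $\lceil\log_2(d+1)\rceil$ sequential linear tests are as valuable as observing all the discovered parameters.*

For instance, two candidates per stage are exact in VGY's multi-stage Pandora box problem, where at most one box is opened per period.

**Example 2 (Preference Elicitation).** In VGY's max-min utility problem, $\xi_i$ is the utility of item $i$, and the system recommends a mixture of at most $N$ items. Let $U(N)$ be the best worst-case utility when no question is asked.

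Take $w=\mathbf e$. By the minimax theorem, $K$ candidate mixtures guarantee the same utility as their best convex combination. The convex combinations of $K$ mixtures of at most $N$ items are exactly the mixtures of at most $NK$ items. By Corollary 1, the best $Q$ questions therefore achieve
$$U\big((Q+1)N\big)\ \text{ if simultaneous},\qquad U\big(2^QN\big)\ \text{ if sequential}.$$
The first value is an upper bound for any choice of $Q$ items to be rated. The second is attained by pairwise comparisons: split the support of an optimal mixture in half, ask which of the two normalized parts is preferred, and recurse on that part. No sequence of continuous cardinal questions does better. ∎

### 4.4. The Role of a Growing Information Base

Proposition 2 relies on (1). Without it, nonlinear measurements can be far more economical than linear ones. This parallels linear-quadratic-Gaussian control, where linear policies are optimal under nested information (Ho and Chu 1972) but not in general (Witsenhausen 1968).

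**Example 3.** The uncertain parameters are a vector $x\in[-1,1]^n$, a matrix $Z\in[-1,1]^{n\times n}$ of trace one with columns $Z_1,\dots,Z_n$, and costs $\theta_0,\dots,\theta_n\in[-2,0]$. They satisfy
$$\theta_0\le-\|x\|_\infty,\qquad \theta_i\le-\|x-Z_i\|_\infty\quad(i=1,\dots,n).$$
These conditions define a polytope. We first measure functions of $x$ alone and then, contrary to (1), observe $Z$ alone. Finally we choose $i$ and pay $\theta_i$.

The single measurement $\|x\|_\infty$ guarantees cost at most $-1/(2n)$. If the reading is at least $1/(2n)$, choose $0$. Otherwise choose $i$ with $Z_{ii}\ge1/n$.

In contrast, any $n-1$ linear measurements vanish on some $p$ with $p_j=\|p\|_\infty=1$. Let $Z$ have $j$th column $p$ and all other columns zero. The scenarios $x=0$ and $x=p$ give the same readings, and every choice can cost $0$ in one of them. ∎

## 5. The Case of Piecewise Linear Convex Objective

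### 5.1. Problem Formulation

VGY also treat objectives that are maxima of linear functions. Their main application recommends one of $I$ items so as to minimize worst-case regret. We study this objective with all parameters accessible and one round of $q$ designed measurements:
$$R_q(\Xi)=\inf_{\substack{f:\mathbb R^I\to\mathbb R^q\text{ continuous}\\ j:\mathbb R^q\to\{1,\dots,I\}}}\ \ \sup_{\xi\in\Xi}\Big(\max_i\xi_i-\xi_{j(f(\xi))}\Big).$$
The input is a rational polytope $\Xi\subseteq[0,1]^I$. We allow general polytopes and make no claim about the particular set used in VGY's kidney allocation study.

### 5.2. Computability for One Measurement & Undecidability for Two

The $K$-adaptability counterpart of the regret problem is still a mixed-binary linear program. The measurement problem behaves very differently.

**Theorem 2.**

*(i) There is an algorithm that, given $\Xi$ and a rational $\tau$, decides whether $R_1(\Xi)<\tau$.*

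*(ii) Fix $q\ge2$. No algorithm distinguishes instances with $R_q(\Xi)=1$ from instances with $R_q(\Xi)\le1-\frac1{2q+6}$, even when $\Xi$ is a simplex.*

Thus no algorithm can turn the two-measurement problem into a mixed-binary program, of any size, whose value is within $0.04$ of $R_2(\Xi)$. In the proof, a measurement with regret below one exists exactly when a given loop in a given simplicial complex can be contracted.

**Corollary 3.** *Fix $q\ge2$. For two-stage problems with binary recourse and right-hand sides affine in $\xi$, it is undecidable whether $q$ simultaneous continuous measurements suffice to satisfy the constraints in every scenario.*

---

# E-Companion

## EC.1. Proofs of Statements in Sections 2, 3, and 4

We use the following standard cover here and in Section EC.2.

**Lemma EC.1.** *For every $\delta>0$ there are $q+1$ families of closed cubes of diameter less than $\delta$ whose interiors together cover $\mathbb R^q$. The cubes within each family are disjoint, and a bounded set meets only finitely many cubes.*

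*Proof.* The case $q=0$ is trivial. Otherwise let $\epsilon=1/(2q+3)$. Family $k\in\{0,\dots,q\}$ consists of the cubes
$$m+\tfrac{k}{q+1}\mathbf e+[\epsilon,1-\epsilon]^q,\qquad m\in\mathbb Z^q.$$
A point misses all interiors of family $k$ only if one of its coordinates is within $\epsilon$ of $\mathbb Z+k/(q+1)$. Since $2\epsilon<1/(q+1)$, each of the $q$ coordinates does this for at most one $k$. So some family covers the point. Rescaling finishes the proof. ∎

**Proof of Lemma 1.** We claim that $J_v(\xi)$ is the maximum of $\min_\ell c_\ell^\top\xi^\ell$ over the lifted set of the subtree at $v$, subject to $\xi^v=\xi$. This is clear at a leaf. Once $\xi^v$ is fixed, the subtrees of different children involve disjoint variables and separate constraints. The maximum therefore commutes with the minimum over children, which gives the induction step. ∎

**Proof of Proposition 1.** Fix $\xi\in\Xi$. By definition $s_{\mathrm{root}}(\xi)=0$. For non-leaves $v$ and leaves $\ell$, the constraints of (4) give
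$$\sum_{u\in\mathrm{ch}(v)}s_u(\xi)=s_v(\xi)+(\beta^v)^\top(A\xi-b)\le s_v(\xi),\tag{5}$$
$$\alpha_\ell(c_\ell^\top\xi-\tau)=s_\ell(\xi)+(\beta^\ell)^\top(A\xi-b)\le s_\ell(\xi).\tag{6}$$
By induction from the leaves, these imply $s_v(\xi)\ge0$ whenever $\alpha_v=0$.

We claim that every visited node satisfies $\alpha_v>0$ and $s_v(\xi)\le0$. The root does. Suppose a non-leaf $v$ does. Then it has a child with $\alpha_u>0$. By (5) and the preceding observation, the values $s_u(\xi)$ of these children have a nonpositive sum. One of them is thus nonpositive, and if all the tests fail, it is the last one. This proves the claim. At the final leaf, (6) yields $c_\ell^\top\xi\le\tau$.

In a $q$-tree, at most $q_v$ tests are made at $v$. They depend only on $w_v\circ\xi$, because $g^u=w_v\circ\gamma^u$. An optimal solution of (4) has $\tau=\mathrm{val}(\mathcal T)$ by strong duality. ∎

**Proof of Lemma 2.** Consider readings $z^1,\dots,z^{t-1}$ that occur in some scenario. They determine $a^1,\dots,a^t$ and the measurement maps chosen up to stage $t$. The scenarios producing them form the nonempty compact set
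$$S=\{\xi\in\Xi: f^s(w^s\circ\xi)=z^s\ \text{ for all } s<t\}.$$
We prove the following by backward induction on $t$.

*Claim.* There is a finite tree with root label $a^t$, whose root-to-leaf paths complete $a^1,\dots,a^{t-1}$ to plans, together with closed sets satisfying (i) and (ii). Moreover, there is a relatively open set $U\subseteq\Xi$ containing $S$ such that (iii) holds for all $\xi\in U$.

At $t=1$ we have $S=U=\Xi$, so the claim gives the lemma.

For $t=T$, take a single node and $U=\{\xi\in\Xi:\xi^\top c(a)<\tau\}$.

Let $t<T$. Put $\varphi(\xi)=f^t(w^t\circ\xi)$ and $q=q(a^1,\dots,a^t)$. For each $z\in\varphi(S)$, the induction hypothesis supplies a tree $\mathcal G_z$ and an open set $U_z\supseteq S\cap\varphi^{-1}(z)$. The continuous function $\max\{\mathrm{dist}(\xi,S),\|\varphi(\xi)-z\|\}$ is positive on the compact set $\Xi\setminus U_z$. Hence there is $\delta_z>0$ such that, for $\xi\in\Xi$,
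$$\mathrm{dist}(\xi,S)<\delta_z\ \text{ and }\ \|\varphi(\xi)-z\|<\delta_z\quad\Longrightarrow\quad\xi\in U_z.\tag{7}$$

Cover the compact set $\varphi(S)$ by finitely many open balls with centers $z_i\in\varphi(S)$ and radii $\delta_{z_i}/2$. Let $\delta=\min_i\delta_{z_i}$. By Lemma EC.1, cover $\varphi(\Xi)$ by finitely many closed sets $E_j$ of diameter less than $\delta/2$, with no point in more than $q+1$ of them.

If $E_j$ meets $\varphi(S)$, choose $i(j)$ such that $E_j$ lies in the open ball of radius $\delta_{z_{i(j)}}$ about $z_{i(j)}$. Otherwise choose $i(j)$ arbitrarily. Create a root labeled $a^t$. For each $j$, attach a copy of $\mathcal G_{z_{i(j)}}$ and assign to its root the set $F_j=\Xi\cap\varphi^{-1}(E_j)$. Properties (i) and (ii) hold by construction.

Let $U$ be the set of $\xi\in\Xi$ with $\mathrm{dist}(\xi,S)<\delta$ that lie in no $F_j$ with $E_j\cap\varphi(S)=\emptyset$. This set is relatively open and contains $S$. If $\xi\in U\cap F_j$, then $E_j$ meets $\varphi(S)$, so $\xi\in U_{z_{i(j)}}$ by (7). Property (iii) on $U$ now follows from the induction hypothesis. ∎

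**Proof of Proposition 2.** Let $X=(\xi^v)\in\Xi^{\mathcal G}$. Call the root *active* at $X$, and call a child $u$ of an active node $v$ active if $\xi^v\in F_u$. By Lemma 2(i), the active nodes form a $q$-tree $\mathcal T(X)$.

We first show that
$$c_\ell^\top\xi^\ell<\tau\quad\text{for every leaf }\ell\text{ of }\mathcal T(X).\tag{8}$$
Let $u$ be a non-root node on the path to $\ell$, with parent $v$. From $v$ down to $\ell$, consecutive scenarios agree on information bases that contain $w_v$, by (1). Hence $w_v\circ\xi^\ell=w_v\circ\xi^v$. Since $\xi^v\in F_u$, property (ii) gives $\xi^\ell\in F_u$. Property (iii) then gives (8).

Let $\mathfrak T$ be the finite collection of the trees $\mathcal T(X)$. Suppose for contradiction that $\mathrm{val}(\mathcal T)\ge\tau$ for all $\mathcal T\in\mathfrak T$. For each such tree, take a maximizer in (2) and extend it to $\mathcal G$ by giving every other node the scenario of its parent. This yields a point $X_{\mathcal T}=(\xi^v_{\mathcal T})\in\Xi^{\mathcal G}$ with
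$$c_\ell^\top\xi_{\mathcal T}^\ell\ge\tau\quad\text{for every leaf }\ell\text{ of }\mathcal T.\tag{9}$$

The set of points at which a given node is active is closed. So the sets $O_{\mathcal T}=\{X:\mathcal T(X)\subseteq\mathcal T\}$ are relatively open, and they cover $\Xi^{\mathcal G}$. Take a continuous partition of unity $(\mu_{\mathcal T})$ subordinate to this cover. The map
$$X\mapsto\sum_{\mathcal T\in\mathfrak T}\mu_{\mathcal T}(X)\,X_{\mathcal T}$$
sends the nonempty polytope $\Xi^{\mathcal G}$ continuously into itself. By Brouwer's theorem it has a fixed point $X=(\xi^v)$.

Let $\ell$ be a leaf of $\mathcal T(X)$. It is a leaf of every $\mathcal T$ with $\mu_{\mathcal T}(X)>0$. Averaging (9) gives $c_\ell^\top\xi^\ell\ge\tau$, which contradicts (8).

Thus some $q$-tree has value below $\tau$. Lemma 2 applies to every $\tau>V_{\mathrm{cont}}(q)$, which gives the last assertion. ∎

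**Proof of Theorem 1.** By (3) and Propositions 1 and 2,
$$V_{\mathrm{cont}}\le V_{\mathrm{lin}}\le V_{\mathrm{test}}\le V_{\mathrm{tree}}\le V_{\mathrm{cont}}.\qquad∎$$

**Proof of Corollary 1.** Apply Theorem 1 with $T=r+1$, a constant information base $w$, and no decisions at the intermediate stages. A $q$-tree has at most $K=\prod_t(q_t+1)$ leaves. Conversely, any $K$ feasible recourse decisions can be placed at the leaves of a $q$-tree.

The lifted set requires only that all scenarios agree on $w$. By (2), the tree therefore has the same value as the two-level tree with the same leaves, which is the objective of $(\mathcal{PO}_K)$. Finally, $Q$ measurements give $K=Q+1$ in one round and $K=2^Q$ in $Q$ rounds. No other schedule gives more, since $q_t+1\le2^{q_t}$. ∎

**Proof of Corollary 2.** With $q\equiv d$, linear measurements can return every newly discovered parameter. So every decision rule of the DDID problem is realized by a strategy with linear measurements. Conversely, every strategy defines such a decision rule. The DDID value is thus $V_{\mathrm{lin}}(q)$, and Theorem 1 and Corollary 1 apply. ∎

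## EC.2. Proofs of Statements in Section 5

### EC.2.1. One Measurement

**Proof of Theorem 2(i).** Let $C_{ji}=\{\xi\in\Xi:\xi_i-\xi_j\ge\tau\}$ and $C_j=\bigcup_iC_{ji}$. We have $R_1(\Xi)<\tau$ if and only if some continuous $f:\Xi\to\mathbb R$ satisfies $\bigcap_jf(C_j)=\emptyset$. Indeed, if the worst-case regret is below $\tau$, each fiber misses the set $C_j$ of the item recommended on it. Conversely, by compactness an empty intersection stays empty when $\tau$ is slightly decreased. We can then recommend on each fiber an item whose set is missed, and extend $f$ to $\mathbb R^I$ by Tietze's theorem.

We claim that such an $f$ exists if and only if the nonempty polytopes $C_{ji}$ can be assigned closed intervals $L_{ji}$ such that

1. intersecting polytopes receive intersecting intervals, and
2. $\bigcap_j\bigcup_iL_{ji}=\emptyset$.

Given $f$, take $L_{ji}=f(C_{ji})$.

Conversely, suppose the intervals are given and fix $\xi\in\Xi$. The intervals of the polytopes containing $\xi$ intersect pairwise, so they share a point $z_\xi$. If no polytope contains $\xi$, let $z_\xi=0$. Let $O_\xi$ be the neighborhood of $\xi$ obtained by deleting from $\Xi$ the polytopes that do not contain $\xi$. Take a finite subcover $(O_{\xi_k})$ with a partition of unity $(\mu_k)$, and put $f=\sum_k\mu_kz_{\xi_k}$. If $\xi\in C_{ji}$ and $\mu_k(\xi)>0$, then $\xi_k\in C_{ji}$, so $z_{\xi_k}\in L_{ji}$. Hence $f(C_{ji})\subseteq L_{ji}$, which proves the claim.

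Linear programming determines which polytopes are nonempty and which pairs intersect. Conditions 1 and 2 depend only on the order of the endpoints, so a finite search decides the question. ∎

### EC.2.2. Encoding Conditions on Fibers

Let $P$ be a finite simplicial complex of dimension $q$ with a list of subcomplexes, called *pieces*. The *pattern* of a subset of $|P|$ is the set of pieces it meets. Let $\mathcal A$ be a family of sets of pieces that is closed under taking subsets and contains the pattern of every single point. A continuous map $f_0:|P|\to\mathbb R^q$ is *admissible* if the pattern of each fiber belongs to $\mathcal A$.

**Lemma EC.2.** *From these data one can compute a rational simplex $\Xi\subseteq[0,1]^I$ with the following properties. If an admissible map exists, some strategy with $q$ continuous measurements has worst-case regret at most $1-\frac1{2q+6}$. Otherwise $R_q(\Xi)=1$.*

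*Proof.* Let $P'$ be the barycentric subdivision of $P$, with vertex set $V$. Let $\Delta$ be the simplex of probability vectors $\lambda$ on $V$. Identify $|P|$ with the set of $\lambda$ whose support is a simplex of $P'$.

For $S\in\mathcal A$, let $P_S$ be the union of the pieces outside $S$, and let $V_S$ be the set of vertices of $P'$ outside $P_S$. In a barycentric subdivision, a simplex whose vertices all lie in a subcomplex of $P$ lies in that subcomplex. Hence $\lambda\in|P|$ belongs to $P_S$ exactly when its support misses $V_S$.

Introduce one item for each simplex $\sigma$ of $P'$ and one for each $S\in\mathcal A$, with utilities
$$\xi_\sigma=\sum_{v\in\sigma}\lambda_v,\qquad \xi_S=\frac12\sum_{v\in V_S}\lambda_v.$$
This linear map is injective, since the vertices are among the simplices. Let $\Xi$ be the image of $\Delta$, and identify the two sets. Clearly $R_q(\Xi)\le1$.

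*Regret below one gives an admissible map.* Let $f$ achieve regret below one, and let $\Phi$ be a nonempty fiber of its restriction to $|P|$. At each point of $|P|$ some item has utility one. So the recommended item has positive utility throughout $\Phi$.

If that item is $S$, then $\Phi$ misses $P_S$, and its pattern is contained in $S$.

If that item is $\sigma$, recall that the vertices of $\sigma$ are the barycenters of a chain of faces of $P$. Let $p$ be the barycenter of the smallest face. A piece meeting $\Phi$ contains a vertex of $\sigma$, hence the corresponding face, hence $p$. So the pattern of $\Phi$ is contained in that of $p$. In both cases the pattern lies in $\mathcal A$.

*An admissible map gives small regret.* Let $f_0$ be admissible and let $\eta=1/(q+3)$. Let $N$ be the closed set of $\lambda\in\Delta$ with $\xi_\sigma\ge1-\eta$ for some $\sigma$. For such $\lambda$, every vertex outside $\sigma$ has weight at most $\eta$, and some vertex of $\sigma$ has weight at least $(1-\eta)/(q+1)>\eta$. Normalizing the vector $(\max\{\lambda_v-\eta,0\})_v$ therefore defines a continuous map $\pi:N\to|P|$.

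Extend $f_0\circ\pi$ to a continuous map $f$ on $\mathbb R^I$ by Tietze's theorem. On reading $z$, recommend the item $S$ that is the pattern of $f_0^{-1}(z)$.

If $\lambda\notin N$, all utilities are below $1-\eta$, and so is the regret. If $\lambda\in N$, then $\pi(\lambda)\in f_0^{-1}(z)$, so $\pi(\lambda)\notin P_S$. Some $v\in V_S$ thus has $\lambda_v>\eta$, and the regret is below $1-\eta/2$. ∎

### EC.2.3. Two or More Measurements

Fix $q\ge2$, and let $C=[-2,2]^q$ and $C^0=[-1,1]^q$. The next lemma lets a complex of fixed size describe covers with arbitrarily many cells.

**Lemma EC.3.** *Let $G$ be a union of $n\ge0$ disjoint closed cubes in the interior of $C$. There are homeomorphisms $h^1,h^2$ of $C$ that fix $\partial C$ pointwise and satisfy $h^1(C^0)\cap h^2(C^0)=G$.*

*Proof.* Let $\psi$ be a piecewise linear function on $[-1,1]$ that starts and ends at $5/4$ and zigzags between $5/4$ and $3/4$, with $n$ minima. Extend it by $5/4$ outside this interval. Put
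$$C'=\{x:\ |x_i|\le1\text{ for }i<q,\ \ \psi(x_1)\le x_q\le3/2\}.$$

Then $C'=h(C^0)$ for a homeomorphism $h$ of $C$ that fixes $\partial C$ and changes only the last coordinate. Over $[-1,1]^{q-1}$, use the increasing piecewise linear map that sends $-2,-1,1,2$ to $-2,\psi(x_1),3/2,2$. As $\max_{i<q}|x_i|$ grows from $1$ to $2$, interpolate linearly between this map and the identity.

The set $C^0\cap C'$ consists of $n$ disjoint convex bodies. Some homeomorphism $h'$ fixing $\partial C$ carries them onto the cubes of $G$. To see this, choose distinct interior points in the $2n$ bodies and cubes. For either family, radial homeomorphisms supported in disjoint neighborhoods shrink its members to balls about these points, of a common and arbitrarily small radius. Since $q\ge2$, deleting finitely many points does not disconnect the interior of $C$. The balls of the first family can thus be slid, one at a time and avoiding the others, onto those of the second.

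Take $h^1=h'$ and $h^2=h'\circ h$. ∎

We use two classical results.

*The word problem* (Novikov 1955, Boone 1959). No algorithm decides whether a given closed edge path in a given finite simplicial complex is null-homotopic. This is the word problem for groups, applied to a triangulated presentation complex.

*The Brouwer degree* (Deimling 1985, Chapter 1). Let $f:C\to\mathbb R^q$ be continuous and $z\notin f(\partial C)$. The integer $\deg(f,z)$ depends only on $f|_{\partial C}$ and is invariant under homotopies that avoid $z$ on $\partial C$. It is constant on each component of $\mathbb R^q\setminus f(\partial C)$, and it vanishes unless $z\in f(C)$. By Borsuk's theorem, $\deg(f,0)$ is odd when $f$ is an odd map.

**Proof of Theorem 2(ii).** Let $M$ be a finite simplicial complex, whose vertices we call *colors*. Let $s_1,\dots,s_m$ be a closed edge path in $M$, indexed cyclically. By repeating vertices, we may assume that $m\ge4$ and that any three consecutive entries lie in one simplex.

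Divide the boundary $\Omega$ of the square $[-1,1]^2\times\{0\}^{q-2}\subseteq C^0$ into consecutive rational segments $e_1,\dots,e_m$. Let $\omega:\Omega\to|M|$ map $e_j$ linearly onto $[s_j,s_{j+1}]$. We construct data for Lemma EC.2 that have an admissible map exactly when $\omega$ is null-homotopic.

*The complex.* Take a base copy of $C$. For each color $s$, each $k\in\{0,\dots,q\}$, and each $i\in\{1,2\}$, take a further copy $C^i_{s,k}$ of $C$. Glue all copies together along $\partial C$. The pieces are:

- in the base copy, the cube $C^0$, the segments $e_j$, the facets $\Gamma$ of $C$, and the opposite cones $\Gamma^-=\mathrm{conv}(\{0\}\cup-\Gamma)$;
- in $C^i_{s,k}$, the copy $B^i_{s,k}$ of $C^0$ and the copy $W^i_{s,k}$ of $C\setminus\operatorname{int}C^0$.

Triangulate $C$ so that all these sets are subcomplexes, subdivide barycentrically, and use this triangulation in every copy. The result is a computable simplicial complex $P$ of dimension $q$.

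*The allowed patterns.* A set of pieces *shows* the color $s$ if it contains both $B^1_{s,k}$ and $B^2_{s,k}$ for some $k$, or if it contains a segment $e_j$ with $s\in\{s_j,s_{j+1}\}$. It belongs to $\mathcal A$ if the following conditions hold.

- (A1) It contains no pair $\Gamma,\Gamma^-$.
- (A2) If it contains $C^0$, it contains no facet $\Gamma$.
- (A3) If it contains $C^0$, then for some $(s,k)$ it contains neither $W^1_{s,k}$ nor $W^2_{s,k}$.
- (A4) If it contains $C^0$, the colors it shows lie in one simplex of $M$.

These conditions are preserved when pieces are removed. They also hold for the pattern of a single point. Indeed, $\Gamma\cap\Gamma^-=\emptyset$, and a point of $C^0$ lies in no facet, in no other copy, and in at most two segments, which are consecutive. So Lemma EC.2 applies.

*An admissible map contracts the loop.* Let $f_0$ be admissible. On the base copy, consider
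$$H_t(x)=f_0(x)-f_0(-tx),\qquad t\in[0,1].$$
If $x\in\Gamma$, then $-tx\in\Gamma^-$. By (A1), $H_t$ therefore does not vanish on $\partial C$. Since $H_1$ is odd and $H_0=f_0-f_0(0)$, the degree of $f_0$ at $f_0(0)$ is odd.

By (A2), the connected set $f_0(C^0)$ avoids $f_0(\partial C)$, so the degree is odd at each of its points. All copies have the same boundary values. Hence
$$f_0(C^0)\subseteq f_0(C^i_{s,k})=f_0(B^i_{s,k})\cup f_0(W^i_{s,k})\qquad\text{for all }s,k,i.\tag{10}$$

Let $F_s$ be the set of $x\in C^0$ such that the pattern of the fiber through $x$ shows $s$. It is closed, because the pieces are compact. By (A3) and (10), the sets $F_s$ cover $C^0$. By (A4), any colors whose sets have a common point lie in one simplex of $M$. By compactness, there is $\delta>0$ such that $\{s:\mathrm{dist}(x,F_s)<\delta\}$ is a simplex of $M$ for every $x\in C^0$.

Normalizing the weights $\max\{\delta-\mathrm{dist}(x,F_s),0\}$ gives a continuous map $g:C^0\to|M|$. For $x\in e_j$, both $s_j$ and $s_{j+1}$ lie in the support of $g(x)$. The segment from $\omega(x)$ to $g(x)$ thus stays in $|M|$, so $\omega$ is homotopic to $g|_\Omega$. The latter is null-homotopic because $C^0$ is convex.

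*A contraction of the loop gives an admissible map.* Suppose $\omega$ is null-homotopic. Extend it over the square and compose with the coordinate projection. This gives a continuous $g:C^0\to|M|$ with $g|_\Omega=\omega$. The sets
$$O_s=\{x\in C^0:s\in\operatorname{supp}g(x)\}$$
form an open cover of $C^0$.

Apply Lemma EC.1 with cubes whose diameter is below one and below a Lebesgue number of this cover. Keep the cubes that meet $C^0$; they lie in the interior of $C$. Assign each a color $s$ such that its intersection with $C^0$ lies in $O_s$. Let $G_{s,k}$ be the union of the cubes of color $s$ in family $k$, and let $h^1_{s,k},h^2_{s,k}$ be the homeomorphisms that Lemma EC.3 provides for it.

Define $f_0$ as the identity on the base copy and as $h^i_{s,k}$ on $C^i_{s,k}$. These maps agree on $\partial C$, so $f_0$ is continuous. The fiber over $z$ meets a piece of the base copy exactly when that piece contains $z$. This gives (A1) and (A2), and it remains to check (A3) and (A4) for $z\in C^0$.

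Such a point $z$ is interior to some $G_{s,k}$, hence to both sets $h^i_{s,k}(C^0)$. Its fiber therefore misses $W^1_{s,k}$ and $W^2_{s,k}$, which is (A3).

If the fiber meets both $B^1_{s,k}$ and $B^2_{s,k}$, then $z\in G_{s,k}$, so $s\in\operatorname{supp}g(z)$. For $z\notin\Omega$, all colors shown thus lie in the simplex $\operatorname{supp}g(z)$. For $z\in\Omega$ we have $g(z)=\omega(z)$, so all colors shown are among three consecutive entries of the path. This proves (A4).

By Lemma EC.2, the resulting instance has $R_q(\Xi)\le1-\frac1{2q+6}$ if $\omega$ is null-homotopic, and $R_q(\Xi)=1$ otherwise. An algorithm distinguishing the two cases would solve the word problem. ∎

**Proof of Corollary 3.** Use the instances just constructed. Let $y\in\{0,1\}^I$ satisfy $\mathbf e^\top y=1$ and
$$y_j\le2-\tfrac1{2q+6}+\xi_j-\xi_i\qquad\text{for all }i,j.$$
When $y_j=0$, these constraints hold automatically. When $y_j=1$, they say that the regret of item $j$ is at most $1-\frac1{2q+6}$. By Lemma EC.2, a feasible strategy exists exactly when $\omega$ is null-homotopic. ∎
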